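# Minimax Rates for Non-Gaussian Component Analysis with Any Number of Signal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The target of non-Gaussian component analysis (NGCA) is the range of a matrix $\Gamma$ built from the log-density gradient. We determine how well this $k$-dimensional subspace of $\mathbb R^d$ can be estimated from $n$ samples when the nonzero eigenvalues of $\Gamma$ are at least a small constant $\lambda$. For strongly log-concave signals with signal-to-noise parameter $K$, and for all $n$, $d$ and $k$, the minimax squared error has order
$$\min\Big\{1,\ \frac{k(d-k)}{n}\Big(1+\frac{k^{\ell\pm O(\log \ell)}}{n}\Big)\Big\},\qquad \ell=\frac{\log(1/\lambda)}{\log(1+1/K)}.$$
The sample complexity is therefore polynomial in $k$. It remains polynomial for a larger class that includes multimodal signals, and it is at least exponential if only the signal covariance is bounded. When $k$ is proportional to $d$, a closed-form spectral estimator attains the rate. It then needs roughly the square root of the number of samples that any method needs to estimate the log-density gradient at the scale of the eigenvalue gap.

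## 1 Introduction

High-dimensional data can often be simplified by discarding directions that contain only Gaussian noise. NGCA formalizes this task without a parametric model for the remaining signal, and without requiring its components to be independent (Blanchard et al., 2006).

Most NGCA algorithms probe the data with index functions or with moments of a prescribed order. Their guarantees assume that these probes detect the whole signal. Sasaki, Niu and Sugiyama (2016) removed this choice at the population level: the target is the range of one matrix $\Gamma$, which responds to every kind of non-Gaussianity. Their algorithm, least-squares NGCA (LSNGCA), estimates $\Gamma$ through the log-density gradient.

This raises a basic question. Does an eigenvalue gap in $\Gamma$ make the true subspace estimable at the parametric rate, and from what sample size onward? The gradient is an unknown function of $k$ variables, so one may expect a cost exponential in $k$.

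We answer the question for all $n$, $d$ and $k$ at once. The exponential cost is real for general signals. It disappears under a shape condition, because a number of cumulants that does not depend on the dimension then dominates $\Gamma$ in every direction. For strongly log-concave signals we find the exponent of the resulting polynomial to leading order. Our lower bounds apply to all estimators, regardless of computation.

Section 2 states the problem and reviews earlier work. Section 3 describes the spectral estimator. Section 4 contains the theorems, Section 5 illustrates them, and Section 6 concludes. The proofs are in Appendix A.

## 2 Review of Existing Results

### 2.1 Problem Setting

We observe $n$ independent copies of
$$x=As+\eta\in\mathbb R^d .$$
The matrix $A$ is $d\times k$ of rank $k$, with $1\le k<d$. The signal $s$ is centered and has finite covariance. The noise $\eta\sim N(0,\Omega)$ is independent of $s$, and $\Omega\succ0$. The integer $k$ is known, while $A$, $\Omega$ and the law of $s$ are not.

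Put $\Sigma=E[xx^\top]$, $y=\Sigma^{-1/2}x$ and $\mathcal I=\mathrm{Range}(\Sigma^{-1/2}A)$. The projection of $y$ on $\mathcal I^\perp$ is standard Gaussian and independent of its projection on $\mathcal I$. The target is the *non-Gaussian index space* $\mathcal L=\Sigma^{-1/2}\mathcal I$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Pi_U$ for the orthogonal projection on $U$. With $\mathrm{dist}(U,V)=\|\Pi_U-\Pi_V\|$, the error of a $k$-dimensional estimate is
$$\mathcal D(\widehat{\mathcal L},\mathcal L)=\min\{1,\ \mathrm{dist}(\Sigma^{1/2}\widehat{\mathcal L},\Sigma^{1/2}\mathcal L)\}.$$
It is invariant under linear changes of coordinates.

### 2.2 Least-Squares NGCA

Let $p$ be the density of $y$, and define
$$\nu=\nabla\log p(y)+y,\qquad \Gamma=E[\nu\nu^\top].$$
The vector $\nu$ takes values in $\mathcal I$. The matrix $\Gamma+I$ is the Fisher information matrix of $y$, which Hui and Lindsay (2010) used for projection pursuit.

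LSNGCA fits the gradient in a finite basis and takes the leading eigenvectors of the resulting estimate of $\Gamma$. Sasaki et al. prove $n^{-1/2}$ convergence, in fixed dimension, to a subspace $\mathcal L^*$ determined by that basis. Their analysis does not bound the distance from $\mathcal L^*$ to $\mathcal L$.

### 2.3 Moment Conditions and Polynomial Approximation

Diederichs et al. (2013) obtain root-$n$ bounds under an identifiability assumption on their test functions. Vempala and Xiao (2011), Tan and Vershynin (2018) and Goyal and Shetty (2019) assume that a moment of bounded order differs from its Gaussian value along each signal direction. The last of these gives polynomial complexity for every $k$ and also sketches a cumulant algorithm. A gap in $\Gamma$ does not imply such a condition, as Section 5 shows.

The well-known lower bounds for NGCA concern low-dimensional signals and restricted models of computation (Diakonikolas et al., 2024; Dudeja and Hsu, 2022). We know of no earlier minimax rate under a gap in $\Gamma$ when $k$ is unrestricted.

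We use one recent idea from convex geometry. Under a strongly log-concave law, Gaussian noise strongly damps every function that is orthogonal to the low-degree polynomials. This belongs to the theory of Gaussian-rate polynomial approximation announced by Bizeul and Klartag, which builds on Klartag and Putterman (2023); see arXiv:2612.44755 and arXiv:2612.27425. Lemma 5 repeats that argument with the curvature bounds needed here.

## 3 A Cumulant-Based Algorithm for NGCA

Let $\kappa_j$ be the $j$th cumulant tensor of $y$, and let $T_j$ be its rearrangement as a $d\times d^{j-1}$ matrix. For $m\geq3$, set
$$T=[T_3,\dots,T_m],\qquad M_m=TT^\top .$$
Gaussian noise does not affect these cumulants, so $\kappa_j\in\mathcal I^{\otimes j}$. Theorem 2 will show that $M_m$ inherits the gap of $\Gamma$.

To estimate $T_j$, we use a formula of Good (1975). If $y_1,\dots,y_j$ are independent copies of $y$ and $z=\sum_{l=1}^j e^{2\pi il/j}y_l$, then $E[z^{\otimes j}]=j\kappa_j$. Multiplying two independent estimates of $T$ then gives an unbiased estimate of $M_m$. Damian, Lee and Bruna (2025) use a related U-statistic in multi-index regression.

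> **Input:** samples $x_1,\dots,x_n$ and integers $k,m$.
>
> **Step 1.** Split the samples into three equal parts. Compute the second-moment matrix $\widehat\Sigma$ of the first, and multiply the remaining samples by $\widehat\Sigma^{-1/2}$.
>
> **Step 2.** For $j=3,\dots,m$, divide the second part into groups of size $j$ and form $z$ in each group. Let $\widehat T_j$ be the average of $j^{-1}\mathrm{Re}\{z(z^{\otimes(j-1)})^\top\}$, and put $\widehat T=[\widehat T_3,\dots,\widehat T_m]$.
>
> **Step 3.** Compute $\widehat T'$ in the same way from the third part.
>
> **Step 4.** Let $\widehat{\mathcal I}$ be the leading $k$-dimensional eigenspace of $\widehat M=(\widehat T\widehat T'^\top+\widehat T'\widehat T^\top)/2$.
>
> **Output:** $\widehat{\mathcal L}=\widehat\Sigma^{-1/2}\widehat{\mathcal I}$.

*Figure 1: The spectral estimator. Leftover samples are discarded, and the output is arbitrary if a step is undefined.*

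No tensor has to be stored. The matrix $\widehat M$ is assembled from the terms $(z^\top z')^{j-1}zz'^\top$ and the same terms with $z'$ conjugated. For $n\ge d$, this takes $O(mn^2d)$ arithmetic operations.

## 4 Theoretical Analysis

Let $w=\Omega^{-1/2}As$ be the signal in units of the noise, and let $g$ be an independent standard Gaussian vector. For $K>0$, consider three conditions.

- **(A)** The density of $s$, multiplied by $\exp\{s^\top A^\top\Omega^{-1}As/(2K)\}$, is log-concave.
- **(B)** $\mathrm{Cov}(w\mid w+\sqrt t\,g=x)\preceq KI$ for all $t>0$ and $x\in\mathbb R^d$.
- **(C)** $\mathrm{Cov}(w)\preceq KI$.

Each condition implies the next. Let $\mathcal P_A$ consist of the models that satisfy (A) and for which the $k$th largest eigenvalue of $\Gamma$ is at least $\lambda$. Its minimax risk is
$$\mathcal R_A=\inf_{\widehat{\mathcal L}}\ \sup_{\mathcal P_A}\ E\,\mathcal D(\widehat{\mathcal L},\mathcal L)^2 .$$
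Define $\mathcal P_B,\mathcal P_C,\mathcal R_B,\mathcal R_C$ in the same way. Finally, put
$$\rho=\frac K{K+1},\qquad \ell=\frac{\log(1/\lambda)}{\log(1/\rho)},\qquad \Psi(N)=\min\Big\{1,\frac{k(d-k)}n\Big(1+\frac Nn\Big)\Big\}.$$

**Theorem 1.** *For every $K>0$ there are $a,\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0]$ there are $c,C>0$, depending only on $K$ and $\lambda$, such that for all $n\ge1$ and $1\le k<d$:*

1. $c\,\Psi(k^{\ell-a\log\ell})\le\mathcal R_A\le C\,\Psi(k^{\ell+a\log\ell})$;
2. $\mathcal R_A\le\mathcal R_B\le C\,\Psi(k^{a\ell})$;
3. $\mathcal R_C\ge c\,\Psi(e^{k/a})$.

The upper bounds rest on a matrix inequality in which no dimension appears.

**Theorem 2.** *For every $m\ge3$,*
$$\Gamma\preceq 2e^{m(K+1)/\rho}M_m+6(K+1)m\rho^m I\quad\text{under (A)},$$
$$\Gamma\preceq 2e^{2K+2}M_m+4K\,2^{-me^{-2K}}I\quad\text{under (B)}.$$

Call $m\ge3$ *admissible* if the coefficient of $I$ in the relevant inequality is at most $\lambda/2$. For small $\lambda$, there is an admissible $m\le\ell+a\log\ell$ under (A), and an admissible $m\le a\ell$ under (B).

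**Theorem 3.** *For admissible $m$, the estimator of Figure 1 satisfies*
$$E\,\mathcal D(\widehat{\mathcal L},\mathcal L)^2\le C\Big(\frac{k(d-k)}n+\frac{d^{m+1}}{n^2}\Big)$$
*on $\mathcal P_A$ or $\mathcal P_B$, respectively. The constant depends only on $K,\lambda,m$.*

This gives the upper bounds of Theorem 1 when $k$ is proportional to $d$, and for every $k$ when $n\ge d^m$. In the remaining range we use a second estimator, which performs an exhaustive search.

The gradient itself is much harder to estimate than the subspace.

**Theorem 4.** *In the setting of Theorem 1, let $k>\ell^2$ and $n\le c\,k^{\ell-a\log\ell}$. Even if $\Sigma$ is known, every gradient estimator $\widehat g$ satisfies*
$$\sup_{\mathcal P_A}\ E\int\|\widehat g(y)-\nabla\log p(y)\|^2p(y)\,dy\ge\lambda/12 .$$

The proof has three parts. The first writes $\nu$ as a conditional expectation of its analogue at a lower noise level. Cumulants control the low-degree part of that analogue, and the noise damps the rest. The second part analyzes the two estimators. The third hides one signal direction behind a random high-order interaction and bounds the information that the sample carries about rotations of this direction.

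## 5 Illustration

**Three regimes.** Take $k=\lfloor d/2\rfloor$ under (A), and ignore terms of order $\log\ell$ in exponents.

| Sample size | Minimax squared error |
|---|---|
| $n\ll d^{\ell/2}$ | constant |
| $d^{\ell/2}\ll n\ll d^{\ell}$ | $d^{\ell}/n^2$ |
| $n\gg d^{\ell}$ | $d^2/n$ |

In the middle regime the subspace is estimated consistently, although Theorem 4 rules out consistent estimation of the gradient. The parametric rate holds only in the last regime.

**Dependence on the noise.** For large $K$, we have $\ell\approx K\log(1/\lambda)$. At a fixed gap, less noise makes the worst case harder, because interactions of higher order survive.

**Multimodal signals.** Condition (B) holds whenever, in some orthonormal basis, $w$ consists of independent blocks of norm at most $\sqrt K$. Indeed, the blocks remain independent under the posterior. The Gaussian mixture in the experiments of Sasaki et al. is an example, with $s\in\{-3,3\}^2$, $\Omega=I$ and $K=9$.

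**Gaussian marginals.** The models of Step 3.3 lie in $\mathcal P_A$ and have a signal direction whose marginal is exactly Gaussian. They violate every condition that requires a moment gap along each signal direction.

## 6 Conclusion

Under (A) or (B), a gap in the log-density gradient matrix makes the true index space estimable from polynomially many samples, for any number of signal components. A covariance bound alone does not suffice. Under (A), we determined the minimax rate up to an additive $O(\log\ell)$ in the exponent $\ell$.

We have not optimized the dependence of the constants on $\lambda$. Signals with exponential tails are outside (B), and we do not identify the best polynomial-time rate when $k\ll d$.

## A Proofs of the Theorems

We write $\sigma_k$ for the $k$th largest singular value. For subspaces of equal dimension, $\mathrm{dist}(U,V)=\sqrt2\|\Pi_{V^\perp}\Pi_U\|$. Consequently, if $B$ has full column rank $\dim V$ and $W$ is invertible, then
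$$\mathrm{dist}(\mathrm{Range}\,B,V)\le\frac{\sqrt2\,\|\Pi_{V^\perp}B\|}{\sigma_{\min}(B)},\qquad \mathrm{dist}(WU,WV)\le\mathrm{cond}(W)\,\mathrm{dist}(U,V).\tag{1}$$

### A.1 Part One: Comparison of Gradients and Cumulants

#### Step 1.1

Replacing $x$ by $\Omega^{-1/2}x$ changes $y$ by an orthogonal map, so we may assume $\Omega=I$. Let $x_t=w+B_t$, where $B_t$ is an independent Brownian motion, and identify $x$ with $x_1$. Denote the density and covariance of $x_t$ by $p_t$ and $\Sigma_t$. Differentiation gives
$$-\nabla^2\log p_t=t^{-1}I-t^{-2}\,\mathrm{Cov}(w\mid x_t).\tag{2}$$

Under (A), the Brascamp–Lieb inequality bounds this conditional covariance by $\frac{Kt}{K+t}I$. Hence (B) holds.

Under (B), the function $h\mapsto\log E\exp\{h^\top w-\|w\|^2/(2t)\}$ has Hessian at most $KI$. Taylor's formula at $0$ and the limit $t\to\infty$ give $Ee^{h^\top w}\le e^{K\|h\|^2/2}$. Hence (C) holds, $I\preceq\Sigma\preceq(K+1)I$, and $y$ is sub-Gaussian with variance proxy $K+1$.

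By (2),
$$\nabla^2\log p_t\preceq\frac{b'(t)}{b(t)}I,\qquad b(t)=\begin{cases}1/(K+t)&\text{under (A)},\\ e^{-K/t}/t&\text{under (B)}.\end{cases}\tag{3}$$
In both cases, $tb(t)\to1$ as $t\to\infty$.

#### Step 1.2

**Lemma 5.** *Let $\tau>0$ and $m\ge1$. Let $\varphi$ be smooth, with $\varphi$ and $\nabla\varphi$ of polynomial growth. Suppose that $\varphi$ is orthogonal in $L^2(p_\tau)$ to all polynomials of degree less than $m$. Then, for $t\ge\tau$,*
$$E\big(E[\varphi(x_\tau)\mid x_t]\big)^2\le e^{-m\int_\tau^tb}\,E\varphi(x_\tau)^2,\qquad E\|\nabla\varphi(x_\tau)\|^2\ge m\,b(\tau)\,E\varphi(x_\tau)^2 .$$

*Proof.* Assume $\varphi\ne0$. For $t>\tau$, put
$$\varphi_t(x)=E[\varphi(x_\tau)\mid x_t=x],\qquad H(t)=E\varphi_t(x_t)^2,\qquad D(t)=E\|\nabla\varphi_t(x_t)\|^2 .$$
Gaussian convolution is injective, so $H>0$.

Conditioning on $x_t=x$ reweights the law of $x_\tau$, or of $w$, by a decreasing function of the distance to $x$. This can only decrease the moments of that distance, so conditional moments grow polynomially in $x$. The derivatives of $\varphi_t$ and $\log p_t$ therefore grow polynomially, locally uniformly in $t>\tau$. Since $p_t$ has Gaussian decay, the integrations by parts below are valid.

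Let $L_t=\Delta+\nabla\log p_t\cdot\nabla$ and $Q=E\langle\nabla^2\log p_t\,\nabla\varphi_t,\nabla\varphi_t\rangle$. The heat equation gives $\partial_t\varphi_t=\frac12\Delta\varphi_t+\nabla\log p_t\cdot\nabla\varphi_t$. Thus
$$H'=-D,\qquad D'=-E\|\nabla^2\varphi_t\|^2+2Q=-E(L_t\varphi_t)^2+Q,$$
where the last equality is Bochner's formula. Since $D=-E[\varphi_tL_t\varphi_t]$, Cauchy–Schwarz and (3) give $D'\le-D^2/H+(b'/b)D$. Therefore $D/(bH)$ is nonincreasing.

Let $X,X'$ be independent copies of $x_\tau$, and put $t'=t-\tau$. By Jensen's inequality, $p_t$ is at least $e^{-E\|X\|^2/(2t')}$ times the $N(0,t'I)$ density. Hence
$$H(t)\le e^{E\|X\|^2/(2t')}\,E\big[\varphi(X)\varphi(X')e^{X^\top X'/t'}\big]=O(t^{-m}),$$
because the Taylor terms of order less than $m$ vanish. If $D/(bH)$ were at most $m'<m$ at some time, monotonicity would give $H(t)\ge t^{-m'-o(1)}$, a contradiction. So $D\ge mbH$ everywhere, and integration proves the first claim.

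For the second claim, let $t\downarrow\tau$. Then $H(t)\to E\varphi(x_\tau)^2$, and
$$\nabla\varphi_t(x_t)=E[\nabla\varphi(x_\tau)\mid x_t]+\mathrm{Cov}\big(\varphi(x_\tau),\nabla\log p_\tau(x_\tau)\mid x_t\big).$$
The last term tends to zero in $L^2$, because $\nabla\log p_\tau$ is Lipschitz by (2) and $x_t\to x_\tau$ in $L^4$. Thus $\limsup D(t)\le E\|\nabla\varphi(x_\tau)\|^2$. ∎

Taking $m=\tau=1$ and using $\Sigma\succeq I$, we obtain, for every polynomial $f$,
$$\mathrm{Var}f(y)\le e^K\,E\|\nabla f(y)\|^2.\tag{4}$$

#### Step 1.3

We now prove Theorem 2. Fix $\tau\in(0,1)$ and define $\xi_t=x_t+\Sigma_t\nabla\log p_t(x_t)$. The identities
$$E[\nabla\log p_\tau(x_\tau)\mid x_1]=\nabla\log p_1(x_1),\qquad E[x_\tau\mid x_1]=x_1+(1-\tau)\nabla\log p_1(x_1)$$
give $E[\xi_\tau\mid x_1]=\xi_1=\Sigma^{1/2}\nu$. By (2), the Fisher information matrix of $x_\tau$ is at most $I/\tau$. Hence
$$E[\xi_\tau\xi_\tau^\top]\preceq\Sigma_\tau^2/\tau-\Sigma_\tau\preceq(K/\tau)\Sigma .$$

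Fix a unit vector $\theta$. Put $h=\Sigma^{-1/2}\theta$ and $F=h^\top\xi_\tau$, so that $EF^2\le K/\tau$. Let $q$ be the projection of $F$, in $L^2(p_\tau)$, on the polynomials of degree less than $m$. Lemma 5 applied to $F-q$ gives
$$\theta^\top\Gamma\theta=E\big(E[F\mid x_1]\big)^2\le2Eq^2+\frac{2K}\tau e^{-m\int_\tau^1b}.\tag{5}$$

For $j\ge3$, the vectors $x_\tau$ and $x$ have the same cumulant tensor $\kappa^x_j$. Integration by parts and the cumulant expansion of Stein's identity (cf. Barbour, 1986) give
$$Eq^2=E[Fq]=E[h^\top x_\tau\,q-h^\top\Sigma_\tau\nabla q]=\sum_{j=2}^{m-1}\frac1{j!}\big\langle\kappa^x_{j+1}(h,\cdot),E\nabla^jq\big\rangle .$$
The last equality follows by comparing Taylor coefficients in $\partial_hZ=Z\,\partial_h\log Z$, where $Z$ is the moment generating function of $x_\tau$.

Expand $q$ in Hermite polynomials conditionally on $w$, and then apply Jensen's inequality. This gives $\sum_j\tau^j\|E\nabla^jq\|^2/j!\le Eq^2$. Also, $\|\kappa^x_{j+1}(h,\cdot)\|^2\le(K+1)^j\|T_{j+1}^\top\theta\|^2$. By Cauchy–Schwarz,
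$$Eq^2\le\sum_{j=2}^{m-1}\frac{\|\kappa^x_{j+1}(h,\cdot)\|^2}{j!\,\tau^j}\le e^{(K+1)/\tau}\,\theta^\top M_m\theta .$$

Insert this bound in (5). Under (A), take $\tau=\rho/m$, for which $e^{-m\int_\tau^1b}=\big(\frac{K+\tau}{K+1}\big)^m\le e\rho^m$. Under (B), take $\tau=1/2$, for which $\int_\tau^1b\ge e^{-2K}\log2$. This proves Theorem 2. ∎

### A.2 Part Two: Upper Bounds

In this part, $m$ is admissible and constants depend only on $K,\lambda,m$. Theorem 2 shows that $T$ has range $\mathcal I$ and that $\sigma_k(T)\ge c$. Since $\mathcal D\le1$, we may assume that $n$ exceeds a large multiple of $k(d-k)$, and hence of $d$.

#### Step 2.1

We first account for whitening. Put $W=\widehat\Sigma^{-1/2}\Sigma^{1/2}$. The transformed samples are copies of $Wy$, and $\widehat\Sigma_y=(W^\top W)^{-1}$ is the empirical second-moment matrix of $y$ in the first part.

By sub-Gaussian covariance estimation (Vershynin, 2018, Theorem 4.6.1), $\|\widehat\Sigma_y-I\|_{\rm op}\le1/2$ with probability at least $1-2e^{-cn}$. The complementary event contributes at most $C/n$ to the risk.

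Put $\widetilde{\mathcal I}=W\mathcal I$. We have $\Sigma^{1/2}\widehat{\mathcal L}=W^\top\widehat{\mathcal I}$ and $W^\top\widetilde{\mathcal I}=(\widehat\Sigma_y\mathcal I^\perp)^\perp$. On the event above, (1) gives
$$\mathcal D(\widehat{\mathcal L},\mathcal L)\le C\min\{1,\mathrm{dist}(\widehat{\mathcal I},\widetilde{\mathcal I})\}+C\|\Pi_{\mathcal I}\widehat\Sigma_y\Pi_{\mathcal I^\perp}\|.$$
The two projections of $y$ are independent, so the last term has mean square at most $Ck(d-k)/n$.

From now on, we condition on such a $W$ and bound the first term. The cumulant matrices of $Wy$ are $\widetilde T_j=WT_j(W^\top)^{\otimes(j-1)}$. Their concatenation $\widetilde T$ has range $\widetilde{\mathcal I}$ and satisfies $\sigma_k(\widetilde T)\ge c$.

#### Step 2.2

**Lemma 6.** *We have $\|\widetilde T\|_{\rm op}\le C$. If $\widehat T$ is computed from $n'\ge m$ transformed samples, then $Z=\widehat T-\widetilde T$ is centered, and every fixed matrix $G$ satisfies*
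$$E\langle G,Z\rangle^2\le C\|G\|^2/n'.\tag{6}$$

*Proof.* Fix $j$, and form $z$ from $j$ copies of $Wy$. Its $l$th cumulant, taken without complex conjugation, is $\sum_{t=1}^je^{2\pi itl/j}$ times that of $Wy$. Thus $Ez^{\otimes l}=0$ for $1\le l<j$, and $Ez^{\otimes j}$ is $j$ times the $j$th cumulant of $Wy$.

Let $v_l$ be the largest variance of $\langle G,z^{\otimes l}\rangle$ over tensors of norm one, and put $v_0=1$. It suffices to consider symmetric tensors. Inequality (4) holds for $Wy$ with constant $2e^K$, and it tensorizes over the $j$ copies. The gradient with respect to each copy is $l\,G(\cdot,z^{\otimes(l-1)})$ times a root of unity. For $2\le l\le j$, its coordinates are centered. Hence $v_l\le2e^Kjl^2v_{l-1}$ for $1\le l\le j$, and so $v_l\le C$.

Averaging over groups and summing over $j$ proves (6). Finally, for $\theta$ and $G$ of norm one,
$$j\,|\theta^\top\widetilde T_jG|=\big|E[\theta^\top z\,\langle G,z^{\otimes(j-1)}\rangle]\big|\le\sqrt{v_1v_{j-1}}.\qquad∎$$

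#### Step 2.3

We prove Theorem 3. Let $Z,Z'$ be the errors of $\widehat T,\widehat T'$. Put $\Xi=\widehat M-\widetilde T\widetilde T^\top$ and $P=\Pi_{\widetilde{\mathcal I}^\perp}$. The matrix $\Xi$ is the symmetric part of $Z\widetilde T^\top+Z'\widetilde T^\top+ZZ'^\top$.

Since $\|\widetilde T\|^2\le Ck$, applying (6) entry by entry gives
$$E\|Z\widetilde T^\top\|^2\le\frac{Cdk}n,\qquad E\|PZ\widetilde T^\top\|^2\le\frac{Ck(d-k)}n,\qquad E\|ZZ'^\top\|^2\le\frac{Cd}nE\|Z'\|^2\le\frac{Cd^{m+1}}{n^2}.$$

For each $j$, the contribution to $Z\widetilde T^\top$ is an average of independent centered matrices. By sub-Gaussianity, their norms have fourth moments at most $Cd^{2m}$. Expanding the fourth power gives
$$E\|Z\widetilde T^\top\|^4\le C(d^4/n^2+d^{2m}/n^3).$$
Apply Markov's inequality to $Z\widetilde T^\top$ and $Z'\widetilde T^\top$, using the second moment if $n\le d^{m-1}$ and the fourth moment otherwise. Together with the bound on $ZZ'^\top$, this yields
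$$\Pr\{\|\Xi\|>\sigma_k(\widetilde T)^2/2\}\le Cd^{m+1}/n^2 .$$

Outside this event, the leading $k$ eigenvalues of $\widehat M$ are at least $c$. Write $\widehat M\widehat U=\widehat U\widehat\Lambda$ for the leading eigenpairs. Since $P\widetilde T=0$, we have $P\widehat U=P\Xi\widehat U\widehat\Lambda^{-1}$. Therefore
$$\mathrm{dist}(\widehat{\mathcal I},\widetilde{\mathcal I})\le C\|P\Xi\|\le C\big(\|PZ\widetilde T^\top\|+\|PZ'\widetilde T^\top\|+\|ZZ'^\top\|\big).$$
The moment bounds and Step 2.1 complete the proof. ∎

#### Step 2.4

We show that the minimax risk is at most $C\Psi(k^m)$. Theorem 3 already gives this if $k>d/2$ or $n\ge d^m$. Assume therefore that $k\le d/2$ and $n<d^m$.

We split the sample into four parts. The first is used for whitening. The others are used to construct candidate index functions, to select one, and to apply it.

*Construction.* Let $\mathcal V$ be a $1/2$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns. We can take $|\mathcal V|\le5^{dk}$. Compute $\widehat T$ from the second part. For $V\in\mathcal V$, define
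$$V_\otimes=\mathrm{diag}(V^{\otimes2},\dots,V^{\otimes(m-1)}),\qquad S_V=V^\top\widetilde TV_\otimes,\qquad \widehat S_V=V^\top\widehat TV_\otimes,$$
$$G_V=V_\otimes\widehat S_V^\top/\|\widehat S_V\|_{\rm op},\qquad H_V=V^\top\widetilde TG_V=S_V\widehat S_V^\top/\|\widehat S_V\|_{\rm op},$$
with $0/0=0$. Note that $\|G_V\|_{\rm op}\le1$.

Let $U$ be an orthonormal basis of $\widetilde{\mathcal I}$. Some $V_*\in\mathcal V$ satisfies $\sigma_k(V_*^\top U)\ge1/2$. Since the cumulants lie in tensor powers of $\widetilde{\mathcal I}$, we get $\sigma_k(S_{V_*})\ge2^{-m}\sigma_k(\widetilde T)$. By Lemma 6,
$$E\|S_{V_*}(\widehat S_{V_*}-S_{V_*})^\top\|^2\le Ck^2/n,\qquad E\|\widehat S_{V_*}\|_{\rm op}^2\le C(1+k^m/n).\tag{7}$$
Thus, outside an event of probability $Ck^2/n$,
$$\gamma:=\sigma_k(H_{V_*})\ge c/\|\widehat S_{V_*}\|_{\rm op}.\tag{8}$$

*Selection.* We use medians of means (see Lugosi and Mendelson, 2019). Divide the third part into $L=8(m+7)kd$ groups, and compute an estimate $\widehat T^{(i)}$ from each. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^k$, with $|\mathcal N|\le9^k$. For $V\in\mathcal V$ and $\theta,\theta'\in\mathcal N$, take the median over $i$ of $\theta^\top V^\top\widehat T^{(i)}G_V\theta'$.

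By (6) and the inequalities of Chebyshev and Hoeffding, this median is within $\delta=C\sqrt{kd/n}$ of $\theta^\top H_V\theta'$, except with probability $e^{-L/8}$. A union bound shows that all the medians are this accurate, except with probability $e^{-mkd}\le1/n$.

Let $\widehat H_V$ be a matrix whose bilinear form best fits these medians uniformly over $\mathcal N^2$. Then $\|\widehat H_V-H_V\|_{\rm op}\le4\delta$. Choose $\widehat V$ to maximize $\sigma_k(\widehat H_V)$, and put $G=G_{\widehat V}$. We obtain
$$\sigma_k(\widetilde TG)\ge\sigma_k(H_{\widehat V})\ge\gamma-8\delta .$$

*Application.* Compute $\widehat T''$ from the fourth part, and let $\widehat{\mathcal I}$ be a $k$-dimensional space containing the range of $\widehat T''G$. If $\gamma\ge16\delta$, then $\widetilde TG$ has range $\widetilde{\mathcal I}$, and (1) gives
$$\mathrm{dist}(\widehat{\mathcal I},\widetilde{\mathcal I})\le2\sqrt2\,\|(\widehat T''-\widetilde T)G\|/\gamma .$$
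By (6), the conditional mean of $\min\{1,\mathrm{dist}^2\}$ is at most $Ckd/(n\gamma^2)$. If $\gamma<16\delta$, the same bound is trivial.

Now use (7) and (8), and add the exceptional probabilities. The risk is at most $C(kd/n)(1+k^m/n)$. Since $kd\le2k(d-k)$, this proves the upper bounds of Theorem 1. ∎

### A.3 Part Three: Lower Bounds

Constants in this part depend only on $K$ unless stated otherwise.

#### Step 3.1

For a $(d-k)\times k$ matrix $\Theta$ with $\|\Theta\|\le1/2$, define the isometry
$$A_\Theta=\begin{pmatrix}I\\ \Theta\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2}.$$
The power series of the inverse square root gives $\|A_\Theta-A_{\Theta'}\|\le C\|\Theta-\Theta'\|$. Moreover,
$$\mathrm{dist}(\mathrm{Range}\,A_\Theta,\mathrm{Range}\,A_{\Theta'})=\sqrt2\,\big\|(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2}\big\|\ge\|\Theta-\Theta'\|.$$

All models below have $A=A_\Theta$, $\mathrm{Cov}(s)\preceq KI$ and $\Omega=I+\alpha'(I-AA^\top)$, with $0\le\alpha'\le K$. Then $\mathcal L=\mathrm{Range}\,A$ and $I\preceq\Sigma\preceq(K+1)I$. By (1), $\mathcal D$ is comparable to $\min\{1,\mathrm{dist}(\widehat{\mathcal L},\mathcal L)\}$. Membership in each of our classes depends only on the law of $s$.

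Let $q$ chosen entries of $\Theta$ range over $\pm h$, and let the others be zero. Suppose that flipping one sign changes the law of the sample by at most $h\sqrt{\mathcal F}+0.1$ in total variation. These laws may be mixtures over signals in the class.

Take $h=\frac12\min\{q^{-1/2},\mathcal F^{-1/2}\}$ and round any estimator to the nearest of the $2^q$ subspaces. Neighboring laws are at distance at most $0.6$, so on average each sign is misidentified with probability at least $0.2$. This is Assouad's lemma (Tsybakov, 2009, Theorem 2.12), and it gives
$$\mathcal R\ge c\min\{1,q/\mathcal F\}.\tag{9}$$

First fix one signal in the class, take $\Omega=I$, and vary all entries of $\Theta$. By convexity, the Kullback–Leibler divergence between two sample laws is at most $nK\|A_\Theta-A_{\Theta'}\|^2/2$. By Pinsker's inequality we may take $\mathcal F=Cn$. Hence
$$\mathcal R\ge c\min\{1,k(d-k)/n\}.\tag{10}$$

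#### Step 3.2

Let $u\in\mathbb R^{k-1}$ have a fixed law. Let $(F_J)_{J\in\mathbb R^N}$ be functions of $u$ such that
$$|F_J|\le1,\qquad F_{-J}=-F_J,\qquad \|F_J-F_{J'}\|_{L^2(u)}\le C\|J-J'\|/\sqrt N.\tag{11}$$
Fix $0<\alpha\le K$ and $0<\varepsilon\le1/2$. Define $s=(u,v)$ by giving $v$ the conditional density
$$\{1+\varepsilon\sin(v)F_J(u)\}\quad\text{with respect to }N(0,\alpha).\tag{12}$$

**Lemma 7.** *Suppose that this signal belongs to one of our classes for all $J$ in a set of standard Gaussian measure at least $0.95$. Then the minimax risk of that class is at least $c\min\{1,(d-k)N/n^2\}$.*

*Proof.* Vary only the last column of $\Theta$, and take $\alpha'=\alpha$. An observation is then a pair $(\tilde u,\zeta)$, where $\tilde u=u+g$ and $\zeta\in\mathbb R^{d-k+1}$. The matrix $\Theta$ determines the unit vector $e\in\mathbb R^{d-k+1}$ that carries $v$.

Let $\mathbb Q$ be the product of the law of $\tilde u$ and $N(0,(1+\alpha)I)$. With respect to $\mathbb Q$, an observation has density
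$$1+\varepsilon\,\phi(e^\top\zeta)\,G_J(\tilde u),\qquad G_J(\tilde u)=E[F_J(u)\mid\tilde u],\qquad \phi(t)=\exp\Big(-\frac{\alpha}{2(1+\alpha)}\Big)\sin\frac{\alpha t}{1+\alpha}.$$
The family $G_J$ also satisfies (11), and $|\phi|,|\phi'|\le1$.

Give $J$ the standard Gaussian prior $\pi_0$. Talagrand's (1996) inequality states that $W_2(\pi,\pi_0)^2\le2\,\mathrm{KL}(\pi\|\pi_0)$ for every law $\pi$. Hence every $CN^{-1/2}$-Lipschitz map $J\mapsto\Phi_J$ into a Hilbert space satisfies
$$\|E_\pi\Phi_J-E_{\pi_0}\Phi_J\|^2\le C\,\mathrm{KL}(\pi\|\pi_0)/N.\tag{13}$$

Let $\bar G_i$ be the posterior mean of $G_J$ given all observations except the $i$th. The prior mean of $G_J$ is zero. The expected divergence of the posterior from the prior is a mutual information. It is at most $n$, because each likelihood ratio with respect to $\mathbb Q$ is at most $3/2$. Also, $\tilde u_i$ is independent of the other observations, since its law does not depend on $J$. Thus (13) gives
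$$E\,\bar G_i(\tilde u_i)^2\le Cn/N.$$

Move $e$ along a great circle with unit velocity $\dot e$. The logarithmic derivative of the mixture likelihood is
$$\sum_{i=1}^n(\dot e^\top\zeta_i)\,\frac{\varepsilon\,\phi'(e^\top\zeta_i)\,\bar G_i(\tilde u_i)}{1+\varepsilon\,\phi(e^\top\zeta_i)\,\bar G_i(\tilde u_i)}.$$
The variables $\dot e^\top\zeta_i$ are independent $N(0,1+\alpha)$, and they are independent of all the fractions. The Fisher information along the circle is therefore at most $Cn^2/N$.

A sign flip moves $e$ through an angle at most $2h$. By Cauchy–Schwarz, it changes the mixture by at most $Chn/\sqrt N$ in total variation. Conditioning the prior on the given set changes each mixture by at most $0.05$. Apply (9) with $q=d-k$ and $\mathcal F=Cn^2/N$. ∎

To verify the eigenvalue gap, work in the coordinates $(\tilde u,\tilde v)=s+g$. Suppose that $u$ contains at least two blocks, each symmetric and independent of the rest of $u$, and that $F_J$ is odd in each block.

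Changing the signs of $v$ and of one block preserves the law. Hence $Ev=0$, and $\Sigma$ and $\Gamma$ have no entries between $\tilde u$ and $\tilde v$. The marginal of $\tilde v$ is exactly $N(0,1+\alpha)$. Conditional Jensen and integration by parts give, for every nonzero square-integrable $\psi$,
$$\Gamma_{uu}\succeq\Gamma(\tilde u),\qquad \Gamma_{vv}\ge\frac{(E[\tilde v\,\psi(\tilde u)])^2}{(1+\alpha)E\psi(\tilde u)^2}=\frac{\varepsilon^2\alpha^2e^{-\alpha}\,(E[F_J(u)\psi(\tilde u)])^2}{(1+\alpha)E\psi(\tilde u)^2}.\tag{14}$$
Here $\Gamma(\tilde u)$ denotes the matrix $\Gamma$ of the marginal law of $\tilde u$.

#### Step 3.3

We now construct signals satisfying (A). The use of high-degree functions to produce many distinct smooth alternatives is related to the entropy lower bound of Bizeul and Klartag (2025).

Fix an integer $r\ge4$. Put $\alpha=K/(1+1/r)$ and $\varepsilon=c_0/r^2$, where $c_0=c_0(K)$ is small. Let the coordinates of $u$ be independent, with density proportional to $e^{-t^2/(2\alpha)}(1+\varepsilon\cos t)$. Their moment generating function is
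$$e^{\alpha h^2/2}\{1-\beta(1-\cos\alpha h)\},\qquad \beta=\frac{\varepsilon e^{-\alpha/2}}{1+\varepsilon e^{-\alpha/2}} .$$
Their variance is therefore $\sigma^2=\alpha-\beta\alpha^2\ge K(1-2/r)$, and their fourth cumulant is $\beta(1-3\beta)\alpha^4\ge c\varepsilon$. Testing the one-dimensional $\nu$ against $y^3$ gives
$$\Gamma(\tilde u)\succeq c\,r^{-4}I.\tag{15}$$

Assume that $k>r^2$. Select $r$ disjoint blocks $u^{(1)},\dots,u^{(r)}$ of size $k_0=\lfloor(k-1)/r\rfloor\ge r$, and put $N=k_0^r$. Define
$$f_J(u)=\frac1{\sigma^r\sqrt N}\sum_{i_1,\dots,i_r}J_{i_1\dots i_r}u^{(1)}_{i_1}\cdots u^{(r)}_{i_r},\qquad F_J(u)=E_g\,\mathrm{clip}\big(f_J(u+g/\sqrt r)/R\big),$$
where clip truncates to $[-1,1]$ and $R\ge1$ is a constant chosen below. Orthogonality of the monomials gives
$$Ef_J(u+\sqrt t\,g)^2=(1+t/\sigma^2)^r\,\|J\|^2/N.\tag{16}$$
With $t=1/r$, this proves (11). The function $F_J$ is odd in each block.

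*Condition (A).* Gaussian smoothing of a function bounded by one gives $\|\nabla F_J\|\le\sqrt r$ and $\|\nabla^2F_J\|_{\rm op}\le2r$. The Hessian of the negative log-density of $s$ is therefore at least $(1/\alpha-C\varepsilon r)I$. Since $1/\alpha=1/K+1/(Kr)$, condition (A) holds for every $J$ when $c_0$ is small.

*The gap.* Put $u'=u+g/\sqrt r$. For Gaussian $J$,
$$E_JE f_J(u')^4=3\prod_{l=1}^rE\Big(\frac{\|u'^{(l)}\|^2}{k_0\sigma^2}\Big)^2\le3(1+C/r+C/k_0)^r\le C.$$
Since $N\ge256$, the inequalities of Chebyshev and Markov give a constant $C_1\ge1$ for which the symmetric set
$$\mathcal G=\{J:\ 1/2\le\|J\|^2/N\le3/2,\ \ Ef_J(u')^4\le C_1\}$$
has probability at least $0.95$. Set $R=4\sqrt{C_1}$.

Multilinearity gives $E[f_J(u')\mid u]=f_J(u)$, and $|t-R\,\mathrm{clip}(t/R)|\le t^2/R$. Thus, for $J\in\mathcal G$,
$$R\,E[F_J(u)f_J(u)]\ge\|f_J\|_{L^2(u)}^2-\tfrac14\|f_J\|_{L^2(u)}\ge\tfrac14 .$$
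Take $\psi=f_J$ in (14). We have $E[f_J(\tilde u)\mid u]=f_J(u)$, and (16) gives $Ef_J(\tilde u)^2\le C\rho^{-r}$. Together with (15), this shows that the $k$th eigenvalue of $\Gamma$ is at least $c\,r^{-4}\rho^r$.

*Choice of $r$.* Let
$$r=\Big\lfloor\ell-\frac{5\log\ell}{\log(1/\rho)}\Big\rfloor .$$
If $\lambda_0$ is small, then $r\ge4$ and $c\,r^{-4}\rho^r\ge c\,\ell\lambda\ge\lambda$. So every $J\in\mathcal G$ gives a model in $\mathcal P_A$, and Lemma 7 applies with $N\ge(k/(4r))^r$.

For every $k$, the product of $k$ copies of the one-dimensional law above is also a signal in $\mathcal P_A$, by (15). Hence (10) holds for all $k$. If $k\le r^2$, then $k^{r-1}$ is bounded in terms of $K$ and $\lambda$, so (10) alone suffices. In all cases,
$$\mathcal R_A\ge c(K,\lambda)\,\Psi(k^{r-1}).$$
This completes the proof of parts 1 and 2 of Theorem 1. ∎

#### Step 3.4

We prove part 3 of Theorem 1. By (10), we may assume that $k$ is large in terms of $K$. Split the $k-1$ coordinates of $u$ into two blocks of nearly equal size, and put $N_0=\lceil e^{c_2k}\rceil$ for a small $c_2>0$.

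In each block, choose $2N_0$ points $\pm a_1,\dots,\pm a_{N_0}$ with three properties:

- their squared norms are at most $Kk$;
- their squared mutual distances are at least $Kk/5$;
- the uniform law on them has covariance between $(K/4)I$ and $KI$.

Independent $N(0,(K/2)I)$ vectors have these properties with high probability, by chi-square tail bounds and covariance concentration.

Let the two blocks be independent and uniform on their point sets. For signs $\sigma,\sigma'$, define
$$F_J(\sigma a_i,\sigma'a'_j)=\sigma\sigma'\sin J_{ij}.$$
Then (11) holds with $N=N_0^2$. Take $\alpha=K$ and $\varepsilon=1/2$ in (12), so that (C) holds.

The nearest-point estimate $\hat u(\tilde u)$ differs from $u$ with probability at most $4N_0e^{-Kk/40}\le e^{-ck}$. By (2), the Fisher information matrix of $\tilde u$ is $I-E\,\mathrm{Cov}(u\mid\tilde u)\succeq(1-o(1))I$. Its covariance is at least $(1+K/4)I$, so $\Gamma(\tilde u)\succeq(K/8)I$.

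With probability at least $0.95$, the average of $\sin^2J_{ij}$ exceeds $1/4$. For such $J$, taking $\psi=F_J\circ\hat u$ in (14) gives $\Gamma_{vv}\ge c$. These models lie in $\mathcal P_C$ when $\lambda_0$ is small. Lemma 7 and (10) give the claim. ∎

#### Step 3.5

Finally, we prove Theorem 4. Use the models of Step 3.3 with $\Theta=0$. They all have the same covariance. In the notation of Lemma 7, the $v$-coordinate of $\nu$ is
$$\nu_J=\sqrt{1+\alpha}\ \frac{\varepsilon\,\phi'(\tilde v)\,G_J(\tilde u)}{1+\varepsilon\,\phi(\tilde v)\,G_J(\tilde u)}.$$

Take norms in $L^2(\mathbb Q)$, and recall that every likelihood ratio lies in $[1/2,3/2]$. The map $J\mapsto\nu_J$ is $CN^{-1/2}$-Lipschitz. For $J\in\mathcal G$, the gap gives $\|\nu_J\|^2\ge2\lambda/3$. Since $\nu_J\nu_{-J}\le0$ pointwise, we have $\|\nu_J-\nu_{-J}\|^2\ge4\lambda/3$.

Draw $J$ from $\pi_0$ conditioned on $\mathcal G$, and put $\bar\nu=E_{\pi_0}\nu_J$. By symmetry, $E\|\nu_J-\bar\nu\|^2\ge\lambda/3$. The expected divergence of the posterior from $\pi_0$ is at most $n+1$. By (13), the Bayes risk for estimating $\nu_J$ is
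$$E\|\nu_J-\bar\nu\|^2-E\big\|E[\nu_J\mid\text{data}]-\bar\nu\big\|^2\ge\frac\lambda3-\frac{C(n+1)}N .$$
This is at least $\lambda/6$ when $1\le n\le c\lambda N$, which the hypothesis of Theorem 4 guarantees. Passing from $\mathbb Q$ to the true law loses at most a factor of two. ∎
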